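# Short Proofs of the Variable-Length Resolvability Formulas for Mixed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-length $\delta$-resolvability is the least average length rate of a uniform random number from which a target distribution can be simulated within variational distance $\delta$. For mixtures of countably many sources on a countable alphabet, Yagi and Han gave a general formula for a componentwise variant of this problem. For the identity channel, they showed that the variant agrees with the original problem and derived a single-letter formula when the components are memoryless. We prove these three theorems from first principles, with one short lemma for each: an exact generation scheme, a coupling, and a Lipschitz bound for a truncated entropy. The same lemmas give the second-order formula for finitely many memoryless components with distinct entropies and finite varentropies, provided that the distance is at most $\delta$ for all large block lengths. Under the asymptotic distance constraint originally stated, the second-order rate is $-\infty$ whenever the critical component has positive entropy.

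## I. Introduction

Resolvability asks how much uniform randomness is needed to simulate a source, or the output of a channel, to a prescribed accuracy [3]. In the variable-length version, due to Yagi and Han [2], the uniform random number has a random length and the cost is its mean. In [1] they studied mixed sources through a variant in which each component is simulated separately. Their main results are a general formula for the variant, its equivalence with the original problem for the identity channel, and a single-letter formula for mixed memoryless sources. For finite alphabets and finite mixtures, the last formula was known in fixed-to-variable length (FV) source coding [4], [5].

In this paper we prove all three results with the following simplifications.

* **General formula (Theorem 1).** The direct part in [1] relies on a construction from [2] that truncates, slices and rounds the distribution and then estimates the errors. We generate the distribution exactly, so there is no error to estimate.
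* **Equivalence (Theorem 2).** The proof in [1] uses the minimum-entropy distribution in a variational ball, found by majorization [6]. We use a coupling, which needs no knowledge of the minimizer.
* **Single-letter formula (Theorem 3).** The converse in [1] distributes $\delta$ among the components, quotes the asymptotics of the smooth entropy of each, exchanges a limit with an infimum, and solves a linear program. We use one inequality that is linear in the distance and can simply be averaged over the components.

Apart from basic properties of entropy and variational distance, the only limit theorem of probability needed for these proofs is the weak law of large numbers. We also treat the second-order results of [1], one of which needs a corrected distance constraint.

The ingredients have the following antecedents. The converse part of Theorem 1 and the distributions in the direct part of Theorem 3 are those of [1]. Our generation scheme iterates the Jefferson–D'Hondt apportionment rule [7], and its analysis is modeled on that of Knuth and Yao [8]. Maximal coupling is a familiar tool for entropy bounds [9]. Lemma 3 is related to continuity bounds for entropies with bounded loss [10] and to the local lower bounds of [11].

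The closest alternative approach is the cutoff entropy of Kostina, Polyanskiy and Verdú [12], extended to side information by Sakai and Tan [13]. Their converses, which concern compression, start from the structure of an optimal code. Our expression $\mathbb E\min\{J,t\}-\delta t$ is the dual form of their cutoff, in the sense of Rockafellar and Uryasev [14], and we compare it with entropy directly.

## II. Problem of Variable-Length Resolvability

The alphabets $\mathcal X$ and $\mathcal Y$ are finite or countably infinite. A general source $\boldsymbol X=\{X^n\}$ is any sequence of random variables with values in $\mathcal X^n$. A general channel $\boldsymbol W=\{W^n\}$ is any sequence of stochastic mappings $\mathcal X^n\to\mathcal Y^n$. We write $PW^n$ for the output distribution under the input $P$, and $\Delta$ for a fixed point mass on $\mathcal X^n$. The variational distance is
$$d(P,P')=\frac12\sum_x|P(x)-P'(x)|=\sum_x\bigl(P(x)-P'(x)\bigr)^+ .$$

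Let $\mathcal U$ have size $K\ge2$. Logarithms are to the base $K$. Given a random length $L\in\{0,1,2,\dots\}$, the *variable-length uniform random number* $U^{(L)}$ takes each value in $\mathcal U^m$ with probability $\Pr\{L=m\}K^{-m}$. An *encoder* is a deterministic mapping $\varphi:\mathcal U^*\to\mathcal X^n$.

**Definition 1 ([2]).** For $\delta\in[0,1)$, a rate $R$ is *achievable* if there are lengths $L_n$ and encoders $\varphi_n$ such that $\tilde X^n=\varphi_n(U^{(L_n)})$ satisfies
$$\limsup_{n\to\infty}\frac1n\mathbb E[L_n]\le R,\qquad \limsup_{n\to\infty}d(P_{X^n}W^n,P_{\tilde X^n}W^n)\le\delta .$$
The infimum of such rates is $S_{\rm v}(\delta|\boldsymbol X,\boldsymbol W)$. For the identity channel we write $S_{\rm v}(\delta|\boldsymbol X)$.

For $\varepsilon\ge0$, the *smooth entropy* of $X^n$ is
$$H_n(\varepsilon)=\inf\{H(P):d(P_{X^n},P)\le\varepsilon\}.$$

## III. Resolvability for Mixed Sources

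### A. Definitions

Let $\Theta=\{1,2,\dots\}$ be finite or countably infinite. The *mixed source* with general components $\boldsymbol X_i=\{X_i^n\}$ and weights $\alpha_i$ summing to one is given by
$$P_{X^n}=\sum_{i\in\Theta}\alpha_iP_{X_i^n}.$$
Components of weight zero play no role, so we assume $\alpha_i>0$. The *average distance* of a family $\{P_i\}$ of distributions on $\mathcal X^n$ is
$$\bar d_n(\{P_i\})=\sum_i\alpha_i\,d(P_{X_i^n}W^n,P_iW^n).$$

**Definition 2 ([1]).** For $\delta\in[0,1)$, a rate $R$ is *achievable for $\{\boldsymbol X_i\}$* if there are lengths $L_n^{(i)}$ and encoders $\varphi_n^{(i)}$ such that $\tilde X_i^n=\varphi_n^{(i)}(U^{(L_n^{(i)})})$ and $\bar L_n=\sum_i\alpha_i\mathbb E[L_n^{(i)}]$ satisfy
$$\limsup_{n\to\infty}\frac{\bar L_n}{n}\le R,\qquad \limsup_{n\to\infty}\bar d_n(\{P_{\tilde X_i^n}\})\le\delta .$$
The infimum of such rates is $S^\dagger_{\rm v}(\delta|\{\boldsymbol X_i\},\boldsymbol W)$. Again we omit $\boldsymbol W$ for the identity channel.

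The corresponding smooth entropy is
$$H_n^\dagger(\varepsilon)=\inf\Bigl\{\sum_i\alpha_iH(P_i):\ \bar d_n(\{P_i\})\le\varepsilon\Bigr\}.$$
Both $H_n$ and $H_n^\dagger$ are nonincreasing in $\varepsilon$.

### B. Theorems

**Theorem 1 ([1, Theorem 2]).** For every mixed source as above, every channel and every $\delta\in[0,1)$,
$$S^\dagger_{\rm v}(\delta|\{\boldsymbol X_i\},\boldsymbol W)=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1nH_n^\dagger(\delta+\gamma).\tag{1}$$

Regarding $\boldsymbol X$ as its own single component and taking the identity channel, we obtain as a special case
$$S_{\rm v}(\delta|\boldsymbol X)=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1nH_n(\delta+\gamma).\tag{2}$$

**Theorem 2 ([1, Theorem 3]).** For every mixed source as above and every $\delta\in[0,1)$,
$$S_{\rm v}(\delta|\boldsymbol X)=S_{\rm v}^\dagger(\delta|\{\boldsymbol X_i\}).$$

## IV. Proofs of Theorems 1 and 2

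### A. Proof of Theorem 1

**Lemma 1.** Every distribution $P$ on a countable set is exactly the distribution of some $\varphi(U^{(L)})$ with $\mathbb E[L]\le H(P)+2$.

(*Proof*) At step $m=0,1,2,\dots$ we remove $K^m$ equal pieces, as large as possible, from the remaining mass $r_m$. We start with $r_0=P$ and stop if nothing remains, putting $w_m=0$ from then on.

Select the $K^m$ largest of the quotients $r_m(x)/j$, over all $x$ and $j=1,2,\dots$. This is possible because only finitely many quotients exceed any positive number. Let $w_m$ be the smallest selected quotient, and let $N_m(x)$ count the selected quotients belonging to $x$. Then $N_m(x)w_m\le r_m(x)\le(N_m(x)+1)w_m$, so
$$r_{m+1}(x):=r_m(x)-N_m(x)w_m\in[0,w_m].$$
The masses $q_m=K^mw_m$ that we remove sum to at most one. Hence $w_m\to0$, the remainder tends to zero at each $x$, and $P=\sum_mw_mN_m$. In particular $\sum_mq_m=1$.

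Put $\Pr\{L=m\}=q_m$, and let $\varphi$ map $N_m(x)$ strings of length $m$ to $x$. Each such string has probability $w_m$, so $\varphi(U^{(L)})$ has distribution $P$. Moreover,
$$\Pr\{\varphi(U^{(L)})=x,\ L>m\}=r_{m+1}(x)\le\min\{P(x),\,q_mK^{-m}\}.$$
For $P(x)>0$ let $k=\lceil\log(1/P(x))\rceil$. Using the first bound for $m<k$ and the second for $m\ge k$, we get
$$\sum_{m\ge0}r_{m+1}(x)\le kP(x)+K^{-k}\le P(x)\Bigl(\log\frac1{P(x)}+2\Bigr).$$
Summed over $x$, the left side is $\sum_m\Pr\{L>m\}=\mathbb E[L]$. ∎

**Remark 1.** The bound $H+2$ of [8] is for a different model. The symbols read by a stopping algorithm need not be uniform given their number, as $U^{(L)}$ must be.

*1) Converse Part:* We have $H(\varphi(U^{(L)}))\le H(U^{(L)})=\mathbb E[L]+H(L)$. The geometric distribution maximizes entropy for a given mean, so $H(L)\le\log(e(1+\mathbb E[L]))$. By concavity of the logarithm, any scheme of average distance at most $\varepsilon$ satisfies
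$$H_n^\dagger(\varepsilon)\le\bar L_n+\log\bigl(e(1+\bar L_n)\bigr).\tag{3}$$
If $R$ is achievable and $\gamma>0$, then (3) applies with $\varepsilon=\delta+\gamma$ for all large $n$. Thus the right side of (1) is at most $R$.

*2) Direct Part:* Let $R$ exceed the right side of (1). Choose $n_1<n_2<\cdots$ such that $H_n^\dagger(\delta+1/k)<nR$ for all $n\ge n_k$. For $n_k\le n<n_{k+1}$, take a family with average distance at most $\delta+1/k$ and average entropy below $nR$. Generate each member by Lemma 1. The average distance is unchanged and $\bar L_n\le nR+2$, so $R$ is achievable. ∎

### B. Proof of Theorem 2

From now on the channel is the identity.

**Lemma 2.** For $\varepsilon\ge0$ and $k\ge1$, with $\tau_k=\sum_{i>k}\alpha_i$,
$$H_n^\dagger(\varepsilon)\le H_n(\varepsilon),\qquad H_n(\varepsilon+\tau_k)\le H_n^\dagger(\varepsilon)+\log(k+1).$$

(*Proof*) Let $d(P_{X^n},P)\le\varepsilon$. Couple $X^n$ with $V\sim P$ by placing the mass $\min\{P_{X^n},P\}$ on the diagonal, so that $\Pr\{V\ne X^n\}\le\varepsilon$. Adjoin the component index $I$, drawn from its conditional distribution given $X^n$. Let $P_i$ be the distribution of $V$ given $I=i$. Then
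$$\bar d_n(\{P_i\})\le\sum_i\alpha_i\Pr\{V\ne X^n\mid I=i\}\le\varepsilon,\qquad \sum_i\alpha_iH(P_i)=H(V|I)\le H(P).$$
This proves the first inequality.

For the second, let $\bar d_n(\{P_i\})\le\varepsilon$ and put $P=\sum_{i\le k}\alpha_iP_i+\tau_k\Delta$. The triangle inequality gives $d(P_{X^n},P)\le\varepsilon+\tau_k$. As $P$ is a mixture of at most $k+1$ distributions, $H(P)\le\sum_i\alpha_iH(P_i)+\log(k+1)$. ∎

Given $\gamma>0$, choose $k$ with $\tau_k\le\gamma$. Then
$$H_n^\dagger(\delta+2\gamma)\le H_n(\delta+2\gamma)\le H_n^\dagger(\delta+\gamma)+\log(k+1),\tag{4}$$
so the right sides of (1) and (2) are equal. ∎

**Remark 2.** A remark in [1] extends both theorems to an arbitrary probability space $\Theta$. Our proof of Theorem 1 does extend, with integrals over measurable families, since a fixed tie-breaking rule makes the construction in Lemma 1 measurable in $P$. Theorem 2 does not extend. Fair coin tossing is an uncountable mixture of deterministic sources, for which $S_{\rm v}^\dagger=0$, whereas $S_{\rm v}=(1-\delta)\log2$ by Theorem 3 below with one component.

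## V. Resolvability for Mixed Memoryless Sources

Now let $X_i^n$ consist of $n$ independent copies of $X_i$, and write $h_i=H(X_i)$. As in [1], assume that
$$\infty>h_1\ge h_2\ge\cdots.\tag{5}$$
Remark 3 removes this assumption. For $\delta\in[0,1)$, define the *critical index* $i^*$ by
$$\sum_{i<i^*}\alpha_i\le\delta<A_{i^*}:=\sum_{i\le i^*}\alpha_i,$$
and put
$$h=h_{i^*},\qquad \theta=\frac{\delta-\sum_{i<i^*}\alpha_i}{\alpha_{i^*}}\in[0,1).$$

**Theorem 3 ([1, Theorem 4]).** For a mixed memoryless source satisfying (5) and every $\delta\in[0,1)$,
$$S_{\rm v}(\delta|\boldsymbol X)=S^\dagger_{\rm v}(\delta|\{\boldsymbol X_i\})=R_\delta:=(A_{i^*}-\delta)h+\sum_{i>i^*}\alpha_ih_i .$$

Entropy is not continuous in variational distance on an infinite alphabet, but it becomes Lipschitz once the self-information is truncated. This gives the following bound.

**Lemma 3.** Let $P,P'$ be distributions on a countable set, let $X\sim P$, and let $t\ge0$. Then
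$$H(P')\ge\mathbb E\min\Bigl\{\log\frac1{P(X)},\,t\Bigr\}-(t+\log e)\,d(P,P').$$

(*Proof*) The function $f(p)=\min\{p\log(1/p),\,tp\}$ is continuous and piecewise smooth on $[0,1]$, with slope between $-\log e$ and $t$. Hence
$$f(p)\le f(p')+t\,(p-p')^++(\log e)(p'-p)^+ .$$
Put $p=P(x)$ and $p'=P'(x)$, sum over $x$, and use $\sum_xf(P'(x))\le H(P')$. ∎

(*Proof of Theorem 3*) By Theorems 1 and 2, it suffices to evaluate (1).

*1) Converse Part:* Let $J_{i,n}=\log(1/P_{X_i^n}(X_i^n))$. Averaging Lemma 3 over the components gives, for all $t,\varepsilon\ge0$,
$$H_n^\dagger(\varepsilon)\ge\sum_i\alpha_i\,\mathbb E\min\{J_{i,n},t\}-(t+\log e)\varepsilon.\tag{6}$$
Take $t=nh$ and divide by $n$. By the weak law of large numbers, $J_{i,n}/n\to h_i$ in probability. Bounded convergence therefore yields
$$\liminf_{n\to\infty}\frac1nH_n^\dagger(\delta+\gamma)\ge\sum_i\alpha_i\min\{h_i,h\}-(\delta+\gamma)h=R_\delta-\gamma h .$$
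Now let $\gamma\downarrow0$.

*2) Direct Part:* Put
$$P_i=(1-\delta_i)P_{X_i^n}+\delta_i\Delta,\tag{7}$$
where $\delta_i$ equals $1$, $\theta$ or $0$ according as $i<i^*$, $i=i^*$ or $i>i^*$. The average distance is at most $\sum_i\alpha_i\delta_i=\delta$, and $H(P_i)\le(1-\delta_i)nh_i+\log2$. Hence
$$H_n^\dagger(\delta)\le nR_\delta+\log2,\tag{8}$$
and (1) is at most $R_\delta$. ∎

**Remark 3.** Infinitely many entropies cannot always be ordered as in (5). For arbitrary $h_i\in[0,\infty]$, the same proof gives
$$S_{\rm v}(\delta|\boldsymbol X)=\sup_{0\le r<\infty}\Bigl\{\sum_i\alpha_i\min\{h_i,r\}-\delta r\Bigr\}.$$
For the converse, take $t=nr$ in (6). For the direct part, choose $h\in[0,\infty]$ with $\sum_{h_i>h}\alpha_i\le\delta\le\sum_{h_i\ge h}\alpha_i$. Use (7) with $\delta_i=1$ for $h_i>h$, with $\delta_i=0$ for $h_i<h$, and with $\sum_i\alpha_i\delta_i=\delta$. This achieves the rate $\sum_i\alpha_i(1-\delta_i)h_i$, where $0\cdot\infty=0$. For finite $r\le h$, the expression in braces equals $\sum_i\alpha_i(1-\delta_i)\min\{h_i,r\}$. This is the achieved rate at $r=h$ if $h<\infty$, and it tends to that rate as $r\to\infty$ if $h=\infty$.

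**Remark 4.** For every general source, $S_{\rm v}(\delta|\boldsymbol X)$ equals the minimum rate of FV codes whose error probability is asymptotically at most $\delta$ [2]. As in [1], these formulas therefore hold for FV coding too.

## VI. Second-Order Resolvability

### A. Definitions

Fix $\delta\in[0,1)$ and $R\ge0$. Following [1], let $T^\dagger_{\rm v}(\delta,R)$ be the infimum of the real numbers $s$ for which some scheme satisfies the distance condition of Definition 2 and
$$\limsup_{n\to\infty}\frac{\bar L_n-nR}{\sqrt n}\le s .$$
Define $T_{\rm v}(\delta,R)$ in the same way from Definition 1. Let $\hat T_{\rm v}^\dagger$ and $\hat T_{\rm v}$ denote the versions in which the distance must be at most $\delta$ for all large $n$. This is the "type-I" constraint of [15].

### B. Theorems

**Theorem 4 ([1, Theorems 5 and 6]).** For every mixed source with countable $\Theta$,
$$T_{\rm v}(\delta,R)=T^\dagger_{\rm v}(\delta,R)=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac{H_n^\dagger(\delta+\gamma)-nR}{\sqrt n},$$
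and $H_n^\dagger$ may be replaced by $H_n$.

(*Proof*) Repeat Section IV with $nR+s\sqrt n$ in place of $nR$. The extra terms in Lemma 1, (3) and (4) are $O(\log n)$, hence $o(\sqrt n)$. ∎

**Remark 5.** Theorem 7 of [1] gives a finite value for $T_{\rm v}(\delta,R_\delta)$, which cannot be correct when $h>0$. For small $\gamma>0$ we have $R_{\delta+\gamma}=R_\delta-\gamma h$. Then (8) gives $H_n^\dagger(\delta+\gamma)-nR_\delta\le-n\gamma h+\log2$, so $T_{\rm v}(\delta,R_\delta)=-\infty$ by Theorem 4. The stated value is correct for $\hat T_{\rm v}$, and we prove it with second moments in place of third.

Let $\psi$ be the standard Gaussian density, with $\psi(\infty)=0$, and let $Q$ be its tail function.

**Theorem 5.** Consider a mixed memoryless source with finite $\Theta$, with $\infty>h_1>h_2>\cdots$, and with finite varentropies $\sigma_i^2=\operatorname{Var}(J_{i,1})$. Put $\sigma=\sigma_{i^*}$. For every $\delta\in[0,1)$,
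$$\hat T_{\rm v}(\delta,R_\delta)=\hat T^\dagger_{\rm v}(\delta,R_\delta)=-\alpha_{i^*}\,\sigma\,\psi(Q^{-1}(\theta)).$$

(*Proof*) By Lemma 1, (3), (8) and Lemma 2 with $k=|\Theta|$, the least average length at distance $\delta$ is $H_n^\dagger(\delta)+O(\log n)$ in both problems. It remains to expand $H_n^\dagger(\delta)$. Put
$$Z_n=\frac{J_{i^*,n}-nh}{\sqrt n},\qquad c_n(b)=\mathbb E\min\{Z_n,b\}-\theta b .$$
Since $\mathbb E[Z_n^2]=\sigma^2$, the $Z_n$ are uniformly integrable. The central limit theorem then gives, for every real $z$,
$$c_n(\sigma z)\to\sigma\bigl(-\psi(z)+z(Q(z)-\theta)\bigr).\tag{9}$$

*1) Converse Part:* Use (6) with $t=nh+\sigma z\sqrt n$. This is nonnegative for large $n$, because $h=0$ forces $\sigma=0$. For $i\ne i^*$, the gap $|t-nh_i|$ is of order $n$. The inequality $(y-a)^+\le y^2/a$ for $a>0$ gives
$$\mathbb E\min\{J_{i,n},t\}\ge\min\{nh_i,t\}-\frac{n\sigma_i^2}{|t-nh_i|}=\min\{nh_i,t\}-O(1).$$
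Hence
$$H_n^\dagger(\delta)\ge nR_\delta+\alpha_{i^*}\sqrt n\,c_n(\sigma z)-O(1).$$
Apply (9) with $z=Q^{-1}(\theta)$. If $\theta=0$, apply it for each $z$ and let $z\to\infty$.

*2) Direct Part:* If $\theta\sigma=0$, then (8) suffices. Otherwise, randomizing if necessary, choose $b_n$ and an event $D_n$ of probability $\theta$ with
$$\{Z_n>b_n\}\subseteq D_n\subseteq\{Z_n\ge b_n\}.$$
By the central limit theorem, $b_n\to\sigma Q^{-1}(\theta)$. Let $V$ be the atom of $\Delta$ on $D_n$, and let $V=X_{i^*}^n$ elsewhere. Its distribution is within distance $\theta$ of $P_{X_{i^*}^n}$. Gibbs' inequality with the reference distribution $(P_{X_{i^*}^n}+\Delta)/2$ gives
$$H(V)\le\mathbb E[J_{i^*,n}\mathbf 1_{D_n^c}]+\log2=(1-\theta)nh+\sqrt n\,c_n(b_n)+\log2 .$$
Replacing $P_{i^*}$ by $P_V$ in (7), we obtain
$$H_n^\dagger(\delta)\le nR_\delta+\alpha_{i^*}\sqrt n\,c_n(b_n)+\log2 .$$
Each $c_n$ is 1-Lipschitz, so (9) shows that $c_n(b_n)\to-\sigma\psi(Q^{-1}(\theta))$. ∎
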